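\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb E}\def\PP{\mathbb P}\def\R{\mathbb R}\def\K{\mathbb K}\def\M{\mathbb M}
\def\sY{\mathscr Y}\def\sG{\mathscr G}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cI{\mathcal I}\def\cL{\mathcal L}
\def\cN{\mathcal N}\def\cO{\mathcal O}\def\cP{\mathcal P}\def\cR{\mathcal R}
\def\cV{\mathcal V}\def\cZ{\mathcal Z}
\def\lan{\langle}\def\ran{\rangle}\def\e{\varepsilon}\def\f{\varphi}\def\ee{\mathrm e}
\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\supp}{supp}

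\begin{document}

\title{\bf Linear-Quadratic Control with Partial Observation and State-Dependent Noise: Obstructions to Finite-Dimensional Optimal Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A partially observed linear-quadratic problem with additive Gaussian noise is solved by a finite-dimensional controller. We show that state-dependent noise and jumps obstruct this property. The horizon is finite, the data are constant, and the observation noise is white and independent of the state noise. The controllers considered are all smooth stochastic differential equations, linear or not, of any finite dimension.

First, suppose that there are no jumps, the additive noise is nondegenerate, and the cost is a positive definite running cost without cross terms. Then for almost all system matrices no such controller is optimal. The numbers of inputs and outputs are arbitrary, and the control may enter the diffusion.

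Second, consider a minimal system whose control enters only the drift, through channels that also carry additive Gaussian noise. If every quadratic cost has a finite-dimensional optimal controller, then there are no jumps and the multiplicative noise acts by rotations. If in addition the sensor is injective, this happens exactly when the system is linear-Gaussian.

\medskip\noindent{\bf Key words.}
linear-quadratic control, partial observation, multiplicative noise, finite-dimensional controller, nonlinear filtering.

\medskip\noindent{\bf AMS 2020 Mathematics Subject Classification.}
49N10, 49N30, 60G35, 93E11, 93E20.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\mathscr F,\PP)$ carrying four independent processes. Three of them, $W$, $W'$ and $W''$, are standard Brownian motions in $\R^d$, $\R^k$ and $\R^\ell$. The fourth, $L$, is a purely discontinuous L\'evy martingale in $\R^n$ with L\'evy measure $\nu$, possibly zero. Let $\mathbb F$ be their augmented filtration. We study the {\it state equation}
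\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=[AX(t)+Bu(t)]dt+\sigma\,dW'(t)+\sum_{i=1}^\ell[C_iX(t)+D_iu(t)]dW_i''(t)+dL(t),\\
X(0)&=x_0\in\R^n,
\end{aligned}\right.
\end{equation}
together with the {\it observation}
\begin{equation}\label{obs}
dY(t)=HX(t)dt+dW(t),\qquad Y(0)=0.
\end{equation}
All matrices are constant. Let $\{\sY_t\}$ be the completed filtration of $Y$, which depends on $u$. Following Sun and Xiong \cite{SX}, an $\R^m$-valued control $u$ is {\it admissible} if $\E\int_0^T|u|^2dt<\infty$ and $u$ is progressively measurable for both $\mathbb F$ and $\{\sY_t\}$. Its {\it cost} is
\begin{equation}\label{cost}
J(u)=\E\Big\{\lan GX(T),X(T)\ran+\int_0^T\big[\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran\big]dt\Big\}.
\end{equation}

\medskip\noindent{\bf Problem (O).} Minimize $J(u)$ over the admissible controls.

\medskip
Call the system {\it linear-Gaussian} if $C_i=0$, $D_i=0$ and $\nu=0$. In that case the separation theorem applies; see Wonham \cite{Wonham} and, for the present class of controls, \cite{SX}. The optimal control is a feedback of the Kalman filter, so it has the form
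\begin{equation}\label{controller}
dZ(t)=\alpha(t,Z(t))dt+\sum_{j=1}^d\beta_j(t,Z(t))dY_j(t),\qquad u(t)=\gamma(t,Z(t)),
\end{equation}
with $Z$ finite-dimensional. Sun and Xiong point out that their method needs a diffusion free of the state and the control. With full information no such restriction is needed, since one Riccati equation solves the general problem. This raises the question of the present paper. Can Problem (O) be solved by {\it some} controller \eqref{controller}, perhaps nonlinear and of very large dimension?

Earlier work on multiplicative noise has mostly optimized within linear controllers \cite{BH,Todorov,GGLS}. Sun, Wen, Xiong and Xu \cite{SWXX} obtain near-optimal controls when the control enters the diffusion. Georgiou and Lindquist \cite{GL} extend separation to additive martingale noise, in which case the filter is generally nonlinear. For certain discrete-time models with multiplicative or bilinear observations, linear strategies are known to be suboptimal \cite{DPRZ,Sattar}. None of these results excludes nonlinear controllers \eqref{controller}.

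For filtering without control there are nonexistence theorems, growing out of the Lie-algebraic idea of Brockett and Clark \cite{BC}. See Hazewinkel, Marcus and Sussmann \cite{HMS}, Chaleyat-Maurel and Michel \cite{CMM}, and Ocone and Pardoux \cite{OP}. Charalambous \cite{Cha} and Charalambous and Elliott \cite{CE} study when the information state of a control problem is finite-dimensional. These are the closest works that we know.

Our question has two further difficulties. A controller need not compute the conditional law of the state; it only has to produce the right control along its own closed loop. Moreover, the optimal feedback is unknown, and it changes the filtering problem. We know of no earlier result that excludes all smooth finite-dimensional controllers for \eqref{state}--\eqref{cost}.

We start from the orthogonal decomposition of \cite{SX}, but apply it only near the terminal time. It shows that an optimal controller computes certain components of $\E[X(T)\,|\,\sY_T]$ exactly. This one identity generates infinitely many others, which we contradict in two ways. An algebraic argument with two copies of the state treats generic systems. A probabilistic argument gives explicit criteria: a finite-dimensional controller forces the conditional law of a measured output to be sub-Gaussian, whereas jumps and expanding noise make its tails heavier.

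Section \ref{sec:pre} contains the definitions and standard tools, and Section \ref{sec:main} states the results with their assumptions. Section \ref{sec:terminal} derives the terminal identities. The two arguments occupy Sections \ref{sec:generic} and \ref{sec:tails}. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Write $\hat X(t)=\E[X(t)\,|\,\sY_t]$ and $\tilde X=X-\hat X$. The $j$th row of $H$ is $H_j$, and $\ee_j$ is the $j$th coordinate vector. Vector fields are identified with first-order differential operators. The letter $K$ denotes a finite constant that may change from line to line. A subspace of $\R^n$ is {\it invariant} if it is invariant under $A,C_1,\dots,C_\ell$.

The first two assumptions below hold throughout. The third is used only where stated.

\medskip\noindent{\bf (A1)} $\int|y|^p\nu(dy)<\infty$ for every $p\ge2$.

\medskip\noindent{\bf (A2)} $G,Q,R$ are symmetric, with $G\ge0$, $R>0$ and $Q-S^\top R^{-1}S\ge0$.

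\medskip\noindent{\bf (A3)} $D_i=0$ for all $i$, and $B=\sigma B_0$ for some matrix $B_0$. The system is {\it minimal}: no proper invariant subspace contains $\im\sigma$, and no nonzero invariant subspace lies in $\ker H$.

\medskip
Since our results are negative, we use a wide notion of finite dimensionality.

\begin{definition}\label{def:fd}
An admissible control $u$ is {\it finite-dimensional} if there are a time $t_0\in[0,T)$, an open set $\cO\subset\R^N$, smooth maps $\alpha,\beta_j,\gamma$ on $[t_0,T]\times\cO$, and a $\sY_{t_0}$-measurable initial value $Z(t_0)$ such that:
\begin{enumerate}
\item[(i)] \eqref{controller} holds from time $t_0$ until $Z$ leaves $\cO$ or explodes;
\item[(ii)] with positive probability, $Z$ stays in $\cO$ on all of $[t_0,T]$.
\end{enumerate}
\end{definition}

There is no growth condition and no bound on $N$. The control is unrestricted before $t_0$ and after $Z$ leaves $\cO$.

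The next lemma is the usual completion of squares \cite[Chapter 6]{YZ}. The jumps affect only the constant $J_0$.

\begin{lemma}\label{lem:ric}
Put $\hat R=R+\sum_iD_i^\top PD_i$ and $\hat S=S+B^\top P+\sum_iD_i^\top PC_i$. The equation
\[
\dot P+PA+A^\top P+\sum_iC_i^\top PC_i+Q-\hat S^\top\hat R^{-1}\hat S=0,\qquad P(T)=G,
\]
has a unique solution $P\ge0$ on $[0,T]$. With $\Theta=-\hat R^{-1}\hat S$ and a constant $J_0$ independent of $u$,
\[
J(u)=J_0+\E\int_0^T\lan\hat R(u-\Theta X),u-\Theta X\ran dt.
\]
\end{lemma}

The function $\Theta$ is analytic. Unless it vanishes identically, there are an integer $r\ge0$ and a matrix $\Theta_0\ne0$, the {\it leading gain}, such that
\begin{equation}\label{lead}
\Theta(t)=(T-t)^r\Theta_0+O((T-t)^{r+1}).
\end{equation}
If $\Theta\equiv0$, set $r=0$ and $\Theta_0=0$; then $u=0$ is optimal.

Every admissible control equals $\Gamma(t,Y)$ almost everywhere, for some progressively measurable functional $\Gamma$ on $C([0,T];\R^d)$. Conversely, take such a functional with $\int_0^T|\Gamma(t,\cdot)|^2dt$ bounded. Let $\PP_0$ be a probability under which $Y$ is a Brownian motion independent of $(W',W'',L)$, the latter keeping its law. Let $X$ solve \eqref{state} with $u=\Gamma(\cdot,Y)$, and put
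\[
\Lambda(t)=\exp\Big(\int_0^t\lan HX,dY\ran-\frac12\int_0^t|HX|^2ds\Big),\qquad \bar\PP=\Lambda(T)\PP_0.
\]
Let $\pi_t$ be the conditional law of $X(t)$ given $\sY_t$ under $\bar\PP$. For a polynomial $f$, define
\begin{align*}
\cA^uf(x)&=\lan Ax+Bu,\nabla f(x)\ran+\tfrac12\tr[a(x,u)\nabla^2f(x)]\\
&\quad+\int[f(x+y)-f(x)-\lan y,\nabla f(x)\ran]\nu(dy),
\end{align*}
where $a(x,u)=\sigma\sigma^\top+\sum_i(C_ix+D_iu)(C_ix+D_iu)^\top$. This is again a polynomial.

\begin{lemma}\label{lem:filter}
{\rm(i)} $\bar\PP$ is a probability equivalent to $\PP_0$. Under it $(X,Y)$ is a weak solution of \eqref{state}--\eqref{obs} with $u=\Gamma(\cdot,Y)$. The variable $\sup_t|X(t)|$ has all moments under both measures.

{\rm(ii)} If a weak solution uses the control $\Gamma(\cdot,Y)$ before a stopping time $\tau$ of $Y$, then its law agrees with $\bar\PP$ on $\{\tau>T\}$.

{\rm(iii)} Suppose that $\Gamma$ is bounded on $[t_0,T]$. There is a positive continuous process $\rho_t(1)$ such that $\rho_t=\rho_t(1)\pi_t$ satisfies, for every polynomial $f$,
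\begin{equation}\label{zakai}
d\rho_t(f)=\rho_t(\cA^{u(t)}f)dt+\sum_j\rho_t(fH_jx)\,dY_j(t),\qquad t\in[t_0,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_p$ be the first time at which $\int_0^t|HX|^2ds=p$. Under $\Lambda(T\wedge\tau_p)\PP_0$ the noises $W',W'',L$ keep their characteristics. The moments of $\sup_t|X(t)|$ under these measures are therefore bounded uniformly in $p$. So the mass they give to $\{\tau_p\le T\}$ tends to zero, and (i) follows from Girsanov's theorem.

For (ii), remove the drift of $Y$ up to $\tau\wedge\tau_p$ by Girsanov's theorem. Pathwise uniqueness for \eqref{state} identifies the law on $\{\tau\wedge\tau_p>T\}$ as $\Lambda(T)\PP_0$. Now let $p\to\infty$.

For (iii), multiply the filtering equation \cite[Theorem 8.1]{LS} for $\pi_t(f)$ by the stochastic exponential of $\int\lan\pi_s(Hx),dY\ran$.
\end{proof}

\section{Main results}\label{sec:main}

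The first theorem concerns generic systems. It allows the control in the diffusion, and it applies already with one input, one output and one source of multiplicative noise.

\begin{theorem}\label{thm:generic}
Let $\nu=0$, $\ell\ge1$, $\sigma\sigma^\top>0$ and $H\ne0$, and let $D_1,\dots,D_\ell$ be arbitrary. Let the cost satisfy {\rm(A2)} with $G=0$, $S=0$ and $QB\ne0$. For Lebesgue almost every $(C_1,\dots,C_\ell)$ there is a null set of matrices $A$ outside which the following holds: for every $T>0$ and every $x_0$, no finite-dimensional control is optimal for Problem {\rm(O)}.
\end{theorem}

The second theorem gives criteria that can be checked for a given system, and it permits terminal costs. Let $\sG$ be the group generated by the matrices $e^{sC_i}$, $s\in\R$, $1\le i\le\ell$.

\begin{theorem}\label{thm:criteria}
Let {\rm(A1)--(A3)} hold. Suppose that a nonzero vector $\eta\in\im\Theta_0^\top\cap\im H^\top$ has one of the following properties:
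\begin{enumerate}
\item[\rm(a)] the set $\{g^\top\eta:g\in\sG\}$ is unbounded;
\item[\rm(b)] $\nu\{y:\lan\eta,y\ran\ne0\}>0$;
\item[\rm(c)] $\eta\in\sum_i\im(C_i^\top H^\top)$.
\end{enumerate}
Then no finite-dimensional control is optimal for Problem {\rm(O)}.
\end{theorem}

The condition on $\eta$ says that the output $\lan\eta,X\ran$ is both measured and used by the leading gain. A nonzero $\eta$ of this kind exists, for instance, when $\Theta\not\equiv0$ and $H$ is injective. It also exists when $S=0$ and the terminal cost has the form $G=H^\top G_0H$ with $GB\ne0$. Property (a) holds for every $\eta\ne0$ as soon as one $C_i$ has no eigenvalue on the imaginary axis.

The third theorem is a converse to the linear-Gaussian theory.

\begin{theorem}\label{thm:converse}
Let {\rm(A1)} and {\rm(A3)} hold, and fix $T$ and $x_0$. Suppose that Problem {\rm(O)} has a finite-dimensional optimal control either for every cost satisfying {\rm(A2)}, or for one such cost with $\ker\Theta_0\subset\ker H$. Then $\nu=0$, and there is a matrix $\Pi>0$ such that
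\begin{equation}\label{skew}
C_i^\top\Pi+\Pi C_i=0,\qquad 1\le i\le\ell.
\end{equation}
If $H$ is injective, then $C_i=0$ for all $i$.
\end{theorem}

Condition \eqref{skew} says that the multiplicative noise acts by rotations for some inner product. Combining Theorem \ref{thm:converse} with the separation theorem gives the following.

\begin{corollary}
Let {\rm(A1)} and {\rm(A3)} hold, and let $H$ be injective. Then every cost satisfying {\rm(A2)} has a finite-dimensional optimal control if and only if the system is linear-Gaussian. The same equivalence holds for each single cost whose leading gain is injective. In particular it holds for every scalar problem with $\Theta\not\equiv0$.
\end{corollary}

These results contain statements about pure filtering. If $B=0$, $D_i=0$ and $J(u)=\E\int_0^T|u-HX|^2dt$, then the optimal control is the filter $H\hat X$, and $\Theta_0=H$.

\section{Identities at the terminal time}\label{sec:terminal}

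Throughout this section $u$ is a finite-dimensional optimal control. Optimality is used only in the first lemma.

\begin{lemma}\label{lem:opt}
As $\e\to0$,
\[
\E\int_{T-\e}^T|u(t)-(T-t)^r\Theta_0\hat X(T)|^2dt=o(\e^{2r+1}).
\]
\end{lemma}

\begin{proof}
Put $s=T-\e$, $\delta=\e^{r+1/2}$ and $\|f\|^2=\E\int_s^T\lan\hat Rf,f\ran dt$. Let $u'=u$ on $[0,s)$ and $u'(t)=\Theta(t)\hat X(s)$ on $[s,T]$. This control is admissible; call its state $X'$.

As $\e\to0$, both $X(t)$ and $X'(t)$ tend to $X(T)$ in $L^2$, uniformly in $t\in[s,T]$. Also $\hat X(s)\to\hat X(T)$ in $L^2$, by martingale convergence and the continuity of $Y$. Hence \eqref{lead}, Lemma \ref{lem:ric} and optimality give
\begin{align*}
\|u-\Theta X(T)\|&=\|u-\Theta X\|+o(\delta)\\
&\le\|u'-\Theta X'\|+o(\delta)=\|\Theta\tilde X(T)\|+o(\delta).
\end{align*}
Since $u$ is $\sY_T$-measurable,
\[
\|u-\Theta X(T)\|^2=\|u-\Theta\hat X(T)\|^2+\|\Theta\tilde X(T)\|^2.
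\]
The last term is $O(\delta^2)$, so $\|u-\Theta\hat X(T)\|=o(\delta)$. Now use \eqref{lead} again.
\end{proof}

We next localize. Choose $M$ and an open set $\cO'$ with compact closure in $\cO$ such that
\[
\Omega_0=\Big\{\int_0^{t_0}|u|^2dt<M,\quad Z(t)\in\cO'\text{ for all }t\in[t_0,T]\Big\}
\]
has positive probability. Multiply $\alpha,\beta_j,\gamma$ by a compactly supported smooth function equal to one on $\cO'$. On $[0,t_0)$, switch the control off when its energy reaches $M$. This defines a functional $\Gamma$ to which Lemma \ref{lem:filter} applies.

By part (ii) of that lemma, the original law agrees with $\bar\PP$ on $\Omega_0$. Since $\Omega_0$ depends only on $Y$, we have $\hat X(T)=\pi_T(x)$ there. From now on we use the truncated coefficients and the equivalent measures $\PP_0$ and $\bar\PP$.

Let $\cP$ be the space of polynomials in $x$ whose coefficients are smooth functions of $(t,z)$. On $\cP$ define
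\begin{gather*}
\beta_0=\partial_t+\alpha-\tfrac12\sum_j(\nabla_z\beta_j)\beta_j,\qquad
\cL=\beta_0+\tfrac12\sum_j\beta_j^2,\qquad
\cB=\beta_0+\cA^{\gamma(t,z)}-\tfrac12|Hx|^2,\\
\cV_j=\beta_j+H_jx\quad(1\le j\le d),\qquad \cV_0=\cB+\tfrac12\sum_{j=1}^d\cV_j^2.
\end{gather*}
Thus $\cL$ is the generator of $(t,Z)$ under $\PP_0$. Write $\rho_t[\Phi]=\rho_t(\Phi(t,\cdot,Z(t)))$, and define $\pi_t[\Phi]$ in the same way. It\^o's product rule and \eqref{zakai} give
\begin{equation}\label{joint}
d\rho_t[\Phi]=\rho_t[\cV_0\Phi]dt+\sum_{j=1}^d\rho_t[\cV_j\Phi]dY_j(t).
\end{equation}
The object of study is the space of terminal identities
\[
\cN=\{\Phi\in\cP:\ \pi_T[\Phi]=0\text{ a.s. on }\Omega_0\}.
\]
It is closed under multiplication by smooth functions of $(t,z)$.

\begin{proposition}\label{prop:N}
{\rm(i)} For each $\eta\in\im\Theta_0^\top$ there is a smooth $\mu(t,z)$ with $\lan\eta,x\ran-\mu\in\cN$.

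{\rm(ii)} If $r\ge1$, then $\gamma$ and $\beta_1\gamma,\dots,\beta_d\gamma$ vanish at $(T,Z(T))$ a.s. on $\Omega_0$.

{\rm(iii)} $\cN$ is invariant under $\cV_j$ and $[\cB,\cV_j]$ for $1\le j\le d$.
\end{proposition}

\begin{proof}
Work under $\PP_0$ and put $s=T-\e$. The process $Y^\e(\theta)=\e^{-1/2}[Y(s+\e\theta)-Y(s)]$, $0\le\theta\le1$, is a Brownian motion independent of $\sY_s$. We use the following fact.

\smallskip
$(*)$ {\it Let $F_1,\dots,F_p$ be linearly independent Brownian functionals with values in $\R$ or $L^2(0,1)$. Let $c^\e\in\R^p$ be $\sY_s$-measurable. If $\sum_ic_i^\e F_i(Y^\e)\to0$ in probability on $\Omega_0$, then $c^\e\to0$ in probability on $\Omega_0$.}

\smallskip
Indeed, $\psi(c)=\E_0[1\wedge\|\sum_ic_iF_i\|]$ is continuous, positive for $c\ne0$, and nondecreasing along rays. So it is bounded below on each set $\{|c|\ge\delta\}$. Choose $\Omega_\e\in\sY_s$ with $\PP_0(\Omega_\e\triangle\Omega_0)\to0$. Independence gives $\E_0[1_{\Omega_\e}\psi(c^\e)]\to0$, which proves $(*)$.

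For a word $\kappa=j_1\cdots j_p$ in the letters $0,\dots,d$, let $|\kappa|$ be its length with zeros counted twice. Put $\cV_\kappa=\cV_{j_1}\cdots\cV_{j_p}$ and, with $Y_0^\e(\theta)=\theta$,
\[
I_\kappa(\theta)=\int_{0<\theta_1<\dots<\theta_p<\theta}dY^\e_{j_1}(\theta_1)\cdots dY^\e_{j_p}(\theta_p).
\]
All processes in \eqref{joint} are continuous. Iterating it and stopping gives, for each integer $q\ge0$,
\begin{equation}\label{taylor}
\rho_{s+\e\theta}[\Phi]=\sum_{|\kappa|\le q}\e^{|\kappa|/2}\rho_s[\cV_\kappa\Phi]\,I_\kappa(\theta)+o(\e^{q/2})
\end{equation}
in probability, uniformly in $\theta$. The process $\gamma(t,Z(t))$ has the same expansion with $\cL,\beta_j$ in place of $\cV_0,\cV_j$.

By Lemma \ref{lem:opt},
\[
\e^{-r}\gamma(s+\e\theta,Z(s+\e\theta))-(1-\theta)^r\Theta_0\pi_s(x)\to0
\]
in $L^2(0,1)$, in probability on $\Omega_0$. The processes $I_\kappa$ are linearly independent, by induction and the uniqueness of semimartingale decompositions. The word made of $p$ zeros gives $\theta^p/p!$. Expand with $q=2r$ and apply $(*)$. The word made of $r$ zeros yields
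\[
\cL^r\gamma(T,Z(T))=(-1)^rr!\,\Theta_0\pi_T(x)\quad\text{a.s. on }\Omega_0,
\]
which proves (i). If $r\ge1$, the empty word and the words $1,\dots,d$ yield (ii).

For (iii), take $\Phi\in\cN$, $\theta=1$ and $q=3$ in \eqref{taylor}. At $\theta=1$ we have $I_0=1$ and $I_{0j}+I_{j0}=I_j$. The variables
\[
1,\quad I_j,\quad I_{ij},\quad I_{ijl},\quad I_{0j}-I_{j0}\qquad(i,j,l\ge1)
\]
are nonzero and orthogonal. Rewrite \eqref{taylor} in terms of them, divide by $\e^{3/2}$, and apply $(*)$. The coefficient of $I_j$ is $\e^{-1}\rho_s[\cV_j\Phi]+O(1)$. The coefficient of $I_{0j}-I_{j0}$ is $\frac12\rho_s[[\cV_0,\cV_j]\Phi]$. Hence $\cN$ is invariant under $\cV_j$ and $[\cV_0,\cV_j]$, and therefore under $[\cB,\cV_j]$.
\end{proof}

Only countably many elements of $\cN$ are used below. We may therefore argue at a fixed point of $\Omega_0$ outside one null set.

\section{Generic systems}\label{sec:generic}

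Assume the hypotheses of Theorem \ref{thm:generic}, and number the outputs so that $h(x)=H_1x$ is nonzero. Define the quadratic vector field
\[
v(x)=a(x,0)H_1^\top=v_0+v_2(x),\qquad v_0=\sigma\sigma^\top H_1^\top,\qquad v_2(x)=\sum_ih(C_ix)C_ix,
\]
and the polynomials $f_p=(v\cdot\nabla)^ph$, $p\ge0$. For two copies $x,x'$ of the state, put
\[
\partial=v(x)\cdot\nabla_x+v(x')\cdot\nabla_{x'},\qquad s_p=f_p(x)+f_p(x')=\partial^ps_0.
\]
Let $\M$ be the field of real rational functions that are symmetric under $x\leftrightarrow x'$. Let $\K=\R(s_0,s_1,\dots)\subset\M$.

\begin{lemma}\label{lem:field}
For almost every $(C_1,\dots,C_\ell)$, we have $\deg f_p=p+1$ for all $p$, the extension $\M/\K$ is finite, and $\M$ is generated over $\K$ by the coordinates of $x+x'$.
\end{lemma}

\begin{proof}
Put $\bar x=(x+x')/2$ and $\tilde x=(x-x')/2$. Then $\M=\R(\bar x_i,\tilde x_i\tilde x_j)$, and
\begin{equation}\label{mid}
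\partial\bar x=v(\bar x)+v_2(\tilde x),\qquad\partial\tilde x=\nabla v(\bar x)\tilde x.
\end{equation}
Introduce a further variable $y\in\R^n$ and extend $\partial$ by $\partial y=\nabla v(\bar x)y$. Consider three conditions.
\begin{enumerate}
\item[(1)] $\deg f_p=p+1$ for all $p$.
\item[(2)] At some point $(x,x')$, the differentials of the $s_p$ have rank $2n$.
\item[(3)] At some point $(x,x')$, the components of $\partial^p[v_2(y)]$, $p\ge0$, span the quadratic forms in $y$.
\end{enumerate}

These conditions imply the lemma. By (2), $\M/\K$ is finite. The field $\K_1=\K(\bar x)$ is $\partial$-invariant, because it is algebraic over the $\partial$-invariant field $\K$. So the quadratic forms in (3) have coefficients in $\K_1$. By \eqref{mid}, their values at $y=\tilde x$ are the components of $\partial^p[\partial\bar x-v(\bar x)]$, which lie in $\K_1$. By (3) we can solve these linear equations for the products $\tilde x_i\tilde x_j$. Hence $\K_1=\M$.

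Condition (2), condition (3), and each instance of (1) fails on an algebraic set of parameters $(C_i)$. So one example suffices. By a linear change of coordinates we may take $h(x)=x_1+\dots+x_n$. We may also take $v_0=0$. Indeed, (1) does not involve $v_0$, conditions (2) and (3) are open, and rescaling space and time replaces $v_0$ by $\e^2v_0$.

Take $C_1=C=\operatorname{diag}(1,3,4,\dots,n+1)$ and $C_i=0$ for $i>1$. Then $x(t)=\ee_1/(1-t)$ solves $\dot x=v(x)$. So $f_p(\ee_1)=p!$, which gives (1). The variational equation along this solution is
\[
\dot y=(1-t)^{-1}[Cy+h(Cy)\ee_1].
\]
The operator in brackets has the eigenvector $\ee_1$ with eigenvalue $2$. For $2\le i\le n$ it has the eigenvector $\ee_i+\frac{i+1}{i-1}\ee_1$ with eigenvalue $i+1$. Both $h(y)$ and $h(Cy)$ are positive on all these eigenvectors. Hence each of the maps
\[
y(0)\mapsto h(y(\cdot)),\qquad y(0)\mapsto h(Cy(\cdot))
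\]
is an isomorphism onto the span of $(1-t)^{-2},\dots,(1-t)^{-n-1}$. Along the solution starting at $-\ee_1$ the same holds with $1+t$ in place of $1-t$. The two spans intersect trivially. Since $ds_p$ is the $p$th time derivative at $0$ of $h(y(t))+h(y'(t))$, condition (2) holds at $(\ee_1,-\ee_1)$.

For (3), consider the $\R[x,x']$-module generated by the components of $\partial^p[v_2(y)]$. It is $\partial$-invariant. Since $C$ is invertible, it contains $h(Cy)l(y)$ for every linear form $l$. By the Leibniz rule and induction it contains every $\partial^p[h(Cy)]\,l(y)$. At $(\ee_1,\ee_1)$ the forms $\partial^p[h(Cy)]$ span all linear forms, by the second isomorphism above. This gives (3).
\end{proof}

Let $\vartheta$ be a nonzero linear form. Put
\[
\psi_0=\vartheta(x)-\vartheta(x'),\qquad\lambda=h(Ax)+h(Ax').
\]
Let $\cI$ be the smallest linear space of polynomials that contains $\psi_0$ and is invariant under $\partial+\lambda$ and under multiplication by $s_0$. Since $[\partial+\lambda,s_p]=s_{p+1}$, it is a module over $\R[s_0,s_1,\dots]$.

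\begin{lemma}\label{lem:module}
Fix $\vartheta$, and fix $(C_i)$ as in Lemma \ref{lem:field}. For almost every $A$ the following holds. For every polynomial $f$ there is a nonzero $q\in\R[s_0,s_1,\dots]$ with $q\,[f(x)-f(x')]\in\cI$.
\end{lemma}

\begin{proof}
Let $p_0=[\M:\K]$. Consider the elements $\psi_0^{-1}(\partial+\lambda)^p\psi_0$ of $\M$, for $0\le p<p_0$. Their determinant in a fixed $\K$-basis is a polynomial in the linear form $h\circ A$, with coefficients in $\K$. We claim that this polynomial is nonzero.

By Lemma \ref{lem:field} and the primitive element theorem, $\M=\K(\lambda_0)$ for some real linear form $\lambda_0$ in $x+x'$. Take $\lambda=c\lambda_0$. The leading coefficient of the determinant in $c$ is then the determinant of $1,\lambda_0,\dots,\lambda_0^{p_0-1}$, which is nonzero. This proves the claim.

The map $A\mapsto h\circ A$ is onto, so the determinant is nonzero for almost every $A$. For such $A$ the $\K$-span of $\cI$ contains $\psi_0\M$, and hence contains $f(x)-f(x')$. Clearing denominators finishes the proof.
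\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:generic}]
Since $G=0$ and $S=0$, we have $P(t)=(T-t)Q+O((T-t)^2)$. For almost every $(C_i)$ it follows that $r=1$ and
\[
\Theta_0=-R^{-1}\Big(B^\top Q+\sum_iD_i^\top QC_i\Big)\ne0.
\]
This matrix does not depend on $A$, $T$ or $x_0$. Let $\vartheta$ be one of its nonzero rows. Take $(C_i)$ and $A$ as in Lemmas \ref{lem:field} and \ref{lem:module}, and suppose that a finite-dimensional optimal control exists.

{\it Step 1: removing the feedback.} Define
\[
\cZ=[\beta_0,\beta_1]+v\cdot\nabla_x+h(Ax).
\]
Direct computation shows that each term of $[\cB,\cV_1]-\cZ$ has a component of $\gamma$ or of $\beta_1\gamma$ as a left factor. By Proposition \ref{prop:N}(ii) and (iii), $\cN$ is invariant under $\cZ$. It is therefore invariant under the iterated commutators
\[
(\operatorname{ad}\cZ)^p\cV_1=\xi_p+f_p(x),\qquad p\ge0,
\]
where $\xi_p=(\operatorname{ad}[\beta_0,\beta_1])^p\beta_1$ is a time-dependent vector field on $\R^N$.

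{\it Step 2: using the dimension.} Fix a typical point of $\Omega_0$. There are numbers $c_0,\dots,c_N$, not all zero, with $\sum_pc_p\xi_p(T,Z(T))=0$. The polynomial $f=\sum_pc_pf_p$ is nonconstant, because $\deg f_p=p+1$. By Step 1,
\begin{equation}\label{kill}
\pi_T[\Phi]=\pi_T[f\Phi]=0\qquad\text{for }\Phi\in\cN.
\end{equation}

{\it Step 3: two copies.} Consider the linear span of the functions
\begin{equation}\label{wedge}
\Phi(t,x,z)\Phi'(t,x',z)-\Phi'(t,x,z)\Phi(t,x',z),\qquad\Phi\in\cN,\quad\Phi'\in\cP.
\end{equation}
It contains $\psi_0$: take $\Phi=\vartheta-\mu$ from Proposition \ref{prop:N}(i), and $\Phi'=1$. By the Leibniz rule it is invariant under $\beta_1+s_0$ and under $[\beta_0,\beta_1]+\partial+\lambda$. On functions independent of $z$ these operators act as $s_0$ and $\partial+\lambda$. So the span contains $\cI$.

Multiply \eqref{wedge} by $f(x)-f(x')$ and integrate against $\pi_T\otimes\pi_T$ at $(T,Z(T))$. Each of the four resulting products has a factor that vanishes by \eqref{kill}. Therefore
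\[
\iint[f(x)-f(x')]\,\psi(x,x')\,\pi_T(dx)\pi_T(dx')=0\qquad\text{for all }\psi\in\cI.
\]
By Lemma \ref{lem:module} we may take $\psi=q^2[f(x)-f(x')]$. Thus the nonzero polynomial $q\,[f(x)-f(x')]$ vanishes $\pi_T\otimes\pi_T$-almost everywhere.

On the other hand, under $\PP_0$ and given $(Y,W'')$, the variable $X(T)$ is a nondegenerate Gaussian, because $\sigma\sigma^\top>0$. By Bayes' formula $\pi_T$ has a density. This is a contradiction.
\end{proof}

\section{The tails of the conditional law}\label{sec:tails}

In this section (A1)--(A3) hold. Suppose that a finite-dimensional optimal control exists, and keep the setting of Section \ref{sec:terminal}. Fix a nonzero $\eta=H^\top c\in\im\Theta_0^\top$, and write $\eta(x)=\lan\eta,x\ran$. Define
\[
M_p=\pi_T(|\eta|^p)^{1/p},\qquad\chi=\limsup_{q\to\infty}q^{-2}\log\pi_T(e^{q|\eta|}).
\]
Thus $\chi<\infty$ means that $\eta$ is sub-Gaussian under $\pi_T$. We bound $\chi$ from above using the controller, and from below using the state equation.

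First, every conditional moment of $\eta$ is a smooth function of $Z(T)$. Let $\mu_1$ be given by Proposition \ref{prop:N}(i). Put $\beta=\sum_jc_j\beta_j$ and $\mu_{p+1}=\beta\mu_p+\mu_1\mu_p$. Then
\[
\eta^{p+1}-\mu_{p+1}=\sum_jc_j\cV_j(\eta^p-\mu_p)+\mu_p(\eta-\mu_1).
\]
By induction,
\begin{equation}\label{moments}
\eta^p-\mu_p\in\cN,\qquad p\ge1.
\end{equation}

We differentiate \eqref{moments} with respect to the observation path. We use the countably many shifts $\f$ with $\f(0)=0$ and $\dot\f=1_{[t_1,t_2]}\ee_j$, where $t_1<t_2$ are rational points of $[t_0,T]$. Let $U(t)$ be the Jacobian of the flow of \eqref{controller} from time $t_0$. The derivative of $Z(t)$ under $Y\mapsto Y+\e\f$ exists in probability, uniformly in $t$, and equals
\[
Z_\f(t)=U(t)\int_{t_0}^tU(s)^{-1}\sum_j\beta_j(s,Z(s))\dot\f_j(s)ds.
\]
Let $\cR\subset\R^N$ be the random linear span of the vectors $Z_\f(T)$. The next lemma is the classical argument from the probabilistic proof of H\"ormander's theorem; compare \cite{Bismut}.

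\begin{lemma}\label{lem:range}
Almost surely, the values of $\beta_j$ and $[[\beta_0,\beta_j],\beta_j]$ at $(T,Z(T))$ belong to $\cR$, for $1\le j\le d$.
\end{lemma}

\begin{proof}
For a vector field $\xi$ put $\xi^*(s)=U(s)^{-1}\xi(s,Z(s))$. Call $\xi$ {\it good} if, almost surely, $\xi^*(s)\in U(T)^{-1}\cR$ for all $s\in[t_0,T]$. The space $\cR$ is finite-dimensional, hence closed. So shrinking $[t_1,t_2]$ shows that each $\beta_j$, $j\ge1$, is good. By It\^o's formula,
\[
d\xi^*=\Big([\beta_0,\xi]+\frac12\sum_j[\beta_j,[\beta_j,\xi]]\Big)^*ds+\sum_j[\beta_j,\xi]^*dY_j.
\]
Covariations, and stochastic integrals of continuous processes, are almost sure limits of Riemann sums along a subsequence. So they preserve membership in a random subspace.

Let $\xi$ be good. Taking its covariation with $Y_j$ shows that $[\beta_j,\xi]$ is good, and then so is $[\beta_j,[\beta_j,\xi]]$. Subtracting the stochastic integrals shows that $[\beta_0,\xi]$ is good. Evaluate at $s=T$.
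\end{proof}

The proof of the following estimate uses Bismut's perturbation method \cite{Bismut}.

\begin{lemma}\label{lem:deriv}
Almost surely on $\Omega_0$, for each $\xi\in\cR$ there is $K<\infty$ such that
\[
|\lan\nabla_z\mu_p(T,Z(T)),\xi\ran|\le K\sqrt p\,M_{p+1}^p\qquad\text{for all }p\ge1.
\]
\end{lemma}

\begin{proof}
By linearity we may take $\xi=Z_\f(T)$. Put $b^\e=B_0[\Gamma(\cdot,Y+\e\f)-\Gamma(\cdot,Y)]$. This is a bounded process adapted to $Y$, and it vanishes before $t_0$. As $\e\to0$, $b^\e/\e$ converges uniformly in probability to $b=B_0\nabla_z\gamma\,Z_\f$.

Let $\mathcal E^\e$ be the terminal value of the stochastic exponential of
\[
\int\lan b^\e,dW'\ran-\e\int\lan\dot\f,dW\ran.
\]
Under $\mathcal E^\e\bar\PP$, the processes $W+\e\f$ and $W'-\int b^\e dt$ are Brownian motions. By (A3), $B\Gamma(\cdot,Y)+\sigma b^\e=B\Gamma(\cdot,Y+\e\f)$. So $(X,Y+\e\f)$ solves the same closed-loop equations under $\mathcal E^\e\bar\PP$ as $(X,Y)$ does under $\bar\PP$. Lemma \ref{lem:filter}(ii) and Bayes' formula give
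\begin{equation}\label{shift}
\pi_T(\eta^p)(Y+\e\f)=\frac{\bar\E[\eta(X(T))^p\mathcal E^\e\,|\,\sY_T]}{\bar\E[\mathcal E^\e\,|\,\sY_T]}.
\end{equation}

Put $\Xi=\int_0^T\lan b,dW'\ran-\int_0^T\lan\dot\f,dW\ran$. Suppose first that $b^\e/\e$ and $b$ are bounded by a constant. Then $(\mathcal E^\e-1)/\e\to\Xi$ in $L^2(\bar\PP)$, and $\bar\E e^{\delta\Xi^2}<\infty$ for some $\delta>0$.

In general, project $b^\e/\e$ and $b$ onto a large ball. This leaves the conditional expectations unchanged on a $\sY_T$-measurable event whose probability is close to one, uniformly for small $\e$. We conclude that the right side of \eqref{shift} has the derivative
\[
\operatorname{Cov}\big(\eta(X(T))^p,\Xi\,|\,\sY_T\big)
\]
at $\e=0$, in probability. We also conclude that $\sup_{p\ge1}p^{-1/2}\bar\E[|\Xi|^p\,|\,\sY_T]^{1/p}<\infty$ almost surely.

By the Cameron--Martin theorem, the identity $\pi_T(\eta^p)=\mu_p(T,Z(T))$ holds at the path $Y+\e\f$ almost surely whenever that path lies in $\Omega_0$. Since $\cO'$ is open, the probability that $Y\in\Omega_0$ and $Y+\e\f\notin\Omega_0$ tends to zero. So on $\Omega_0$ the covariance above equals $\lan\nabla_z\mu_p,Z_\f(T)\ran$. H\"older's inequality with exponents $(p+1)/p$ and $p+1$ completes the proof.
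\end{proof}

\begin{proposition}\label{prop:upper}
Almost surely on $\Omega_0$, $\chi<\infty$. If $\eta\in\sum_i\im(C_i^\top H^\top)$, then $\chi=0$ almost surely on $\Omega_0$.
\end{proposition}

\begin{proof}
Apply Lemmas \ref{lem:range} and \ref{lem:deriv} to $\beta$. For odd $p$,
\[
M_{p+1}^{p+1}=\beta\mu_p+\mu_1\mu_p\le(K\sqrt p+|\mu_1|)M_{p+1}^p.
\]
Hence $M_p=O(\sqrt p)$. So $\pi_T(e^{\delta\eta^2})<\infty$ for some $\delta>0$, and $\chi\le1/(4\delta)$.

For the second assertion, put $\xi=\sum_j[[\beta_0,\beta_j],\beta_j]$ and $F(x)=\sum_i|HC_ix|^2$. Computing the commutators gives
\[
\sum_j[[\cB,\cV_j],\cV_j]\Phi=\xi\Phi+(F+g)\Phi+\lan w,\nabla_x\Phi\ran+\int|Hy|^2\Phi(t,x+y,z)\nu(dy).
\]
Here $w=\sum_jB\beta_j^2\gamma$ and $g=\tr(H\sigma\sigma^\top H^\top)-2\sum_jH_jB\beta_j\gamma$ depend only on $(t,z)$. This operator preserves $\cN$. Apply it to $\eta^p-\mu_p$ with $p$ even, and discard the nonnegative term containing $\eta(x+y)^p$. At $(T,Z(T))$ we obtain
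\[
\pi_T(F\eta^p)\le\xi\mu_p+\mu_p\Big[\pi_T(F)+\int|Hy|^2\nu(dy)\Big]+p\,|\eta(w)|\,\pi_T(|\eta|^{p-1}).
\]
The hypothesis on $\eta$ gives $\eta^2\le KF$. Using Lemmas \ref{lem:range} and \ref{lem:deriv} for $\xi$, we get
\[
M_{p+2}^{p+2}\le K\big(\sqrt p\,M_{p+2}^p+p\,M_{p+2}^{p-1}\big).
\]
Hence $M_p=O(p^{1/3})$. So $\pi_T(e^{\delta\eta^2})<\infty$ for every $\delta$, and $\chi=0$.
\end{proof}

For the lower bound, put $A_0=A-\frac12\sum_iC_i^2$ and consider the deterministic system
\begin{equation}\label{det}
\dot x=\Big(A_0+\sum_iw_iC_i\Big)x+\sigma v+\lambda y,\qquad x(0)=0.
\end{equation}
Its inputs are step functions $v$, $w$ and $\lambda\ge0$ on $[0,T]$, and a fixed vector $y\in\{0\}\cup\supp\nu$. The proof below uses the entropy form of Jensen's inequality, as in the variational approach to filtering of Mitter and Newton \cite{MN}.

\begin{proposition}\label{prop:lower}
For each choice of inputs in \eqref{det}, almost surely
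\[
\chi\ge|\eta(x(T))|-\frac12\int_0^T(|Hx|^2+|v|^2)dt.
\]
\end{proposition}

\begin{proof}
Replacing $\eta$ by $-\eta$ if necessary, assume $\eta(x(T))\ge0$. Let $\Psi$ solve $d\Psi=A\Psi dt+\sum_iC_i\Psi dW_i''$ with $\Psi(0)=I$. Let $\Psi^w$ be the fundamental matrix of \eqref{det}. By the Stroock--Varadhan support theorem \cite{SV}, the event $F_\delta=\{\sup_t|\Psi-\Psi^w|<\delta\}$ has positive probability for every $\delta>0$. Take $\delta$ so small that $\Psi^{-1}$ is bounded on $F_\delta$.

If $y\ne0$, take also $\delta<|y|/2$. Let $\nu_\delta$ be the normalized restriction of $\nu$ to the ball of radius $\delta$ about $y$, and let $y_\delta$ be its mean. If $y=0$, set $\nu_\delta=0$ and $y_\delta=0$. Define
\[
x_\delta(t)=\Psi(t)\int_0^t\Psi(s)^{-1}[\sigma v(s)+\lambda(s)y_\delta]ds.
\]

For a positive integer $q$, obtain $\PP_q$ from $\PP_0$ by three independent changes: condition $W''$ on $F_\delta$; give $W'$ the drift $qv$; and add to $L$ jumps with intensity $q\lambda(t)dt\,\nu_\delta$. The process $Y$ remains an independent Brownian motion. The relative entropy of $\PP_q$ with respect to $\PP_0$ is
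\[
\mathrm{Ent}_q=\frac{q^2}2\int_0^T|v|^2dt+O(q\log q).
\]
Jensen's inequality, applied conditionally on $Y$, gives
\begin{equation}\label{jensen}
\log\E_0\big[e^{q\eta(X(T))}\Lambda(T)\,|\,\sY_T\big]\ge\E_q\big[q\eta(X(T))+\log\Lambda(T)\,|\,\sY_T\big]-\mathrm{Ent}_q.
\end{equation}

The control $\Gamma(\cdot,Y)$ is not affected by these changes, and the state equation is linear. So under $\PP_q$ the pair $(Y,X)$ has the law of $(Y,X+qx_\delta+R_q)$ under $\PP_0(\cdot\,|\,F_\delta)$. Here $R_q(t)=\Psi(t)\int_0^t\Psi^{-1}dL_q$, where $L_q$ is an independent copy of the compensated added jumps. Given all the other processes, $R_q$ has mean zero and a covariance proportional to $q$.

It follows that the conditional expectation on the right of \eqref{jensen} is a polynomial in $q$ of degree at most two. Its coefficients are almost surely finite, and the coefficient of $q^2$ is
\[
\E_0\Big[\eta(x_\delta(T))-\frac12\int_0^T|Hx_\delta|^2dt\ \Big|\ F_\delta\Big].
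\]
By Bayes' formula, the left side of \eqref{jensen} differs from $\log\pi_T(e^{q\eta})$ by a term independent of $q$. Divide by $q^2$ and let $q\to\infty$. Finally let $\delta\to0$ along a sequence; then $x_\delta\to x$ uniformly on $F_\delta$.
\end{proof}

Let $\chi_0$ be the essential infimum of $\chi$. It is a finite number by Proposition \ref{prop:upper}. Multiply $(v,\lambda)$ by a positive constant in Proposition \ref{prop:lower} and optimize over that constant. We find that every solution of \eqref{det} satisfies
\begin{equation}\label{key}
\eta(x(t))^2\le2\chi_0\int_0^t(|Hx|^2+|v|^2)ds,\qquad0\le t\le T.
\end{equation}
The case $t<T$ follows by delaying the inputs. Note that $w$ and $\lambda$ do not appear on the right side.

One linear-algebraic fact is still needed. Let $\mathscr S$ be the set of products $e^{t_1F_1}\cdots e^{t_pF_p}$ with $F_j\in\{A_0,\pm C_1,\dots,\pm C_\ell\}$ and $t_j\ge0$, in which the times attached to $A_0$ sum to less than $T/3$. Each factor $e^{\pm tC_i}$ is a limit of transition matrices of \eqref{det}, obtained with a large input $w_i$ on a vanishing time interval. The intermediate transition matrices stay bounded in this limit. Let $\mathscr X$ be the set of states that \eqref{det} reaches in time at most $T/3$ with $\lambda=0$.

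\begin{lemma}\label{lem:span}
The set $\mathscr X$ spans $\R^n$, and $\bigcap_{\Psi\in\mathscr S}\ker(H\Psi)=\{0\}$.
\end{lemma}

\begin{proof}
A subspace is invariant under $A_0$ and the $C_i$ exactly when it is invariant under $A$ and the $C_i$. Suppose that $H\Psi\zeta=0$ for all $\Psi\in\mathscr S$. Differentiating in the $t_j$ at zero gives $HF_1\cdots F_p\zeta=0$ for all products. So $\zeta$ generates an invariant subspace of $\ker H$, and $\zeta=0$.

Suppose next that $\zeta\perp\mathscr X$. Short pulses of $v$ give $\zeta^\top\Psi\sigma=0$ for all $\Psi\in\mathscr S$. Differentiating again shows that $\zeta$ is orthogonal to an invariant subspace containing $\im\sigma$. So $\zeta=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:criteria}]
Suppose that a finite-dimensional optimal control exists, so that \eqref{key} holds. We show that each of (a), (b) and (c) fails.

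(a) Steer \eqref{det} to $\zeta\in\mathscr X$, and then apply $g\in\sG$ in vanishing time. In the limit the right side of \eqref{key} does not depend on $g$. So $\sup_g|\eta(g\zeta)|<\infty$. Since $\mathscr X$ spans $\R^n$, the set $\{g^\top\eta\}$ is bounded.

(b) Let $y\in\supp\nu$. Take $v=0$, $w=0$, $\lambda=1/\e$ and $t=\e$ in \eqref{key}. As $\e\to0$, $x(\e)\to y$ and the right side tends to zero. So $\eta(y)=0$.

(c) If (c) holds, then $\chi_0=0$ by Proposition \ref{prop:upper}. By \eqref{key}, $\eta$ vanishes on $\mathscr X$. So $\eta=0$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:converse}]
Under either hypothesis, each $\eta\in\im H^\top$ lies in $\im\Theta_0^\top$ for some cost that has a finite-dimensional optimal control. This is immediate if $\ker\Theta_0\subset\ker H$. Under the other hypothesis, use the cost $\E\int_0^T|u-\ee_1\eta^\top X|^2dt$, for which $\Theta=\ee_1\eta^\top$.

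Add the inequalities \eqref{key} for the rows of $H$, and apply Gronwall's inequality. Every solution of \eqref{det} then satisfies
\begin{equation}\label{key2}
|Hx(t)|^2\le K\int_0^t|v|^2ds,\qquad0\le t\le T,
\end{equation}
with $K$ independent of the inputs.

Let $y\in\supp\nu$. Take $v=0$, a short pulse of $\lambda$, and then any $\Psi\in\mathscr S$. By \eqref{key2}, $H\Psi y=0$. Lemma \ref{lem:span} gives $y=0$. Hence $\nu=0$.

Next steer to $\zeta\in\mathscr X$, apply $g\in\sG$, and then apply $\Psi\in\mathscr S$. By \eqref{key2}, $\sup_g|H\Psi g\zeta|<\infty$. By Lemma \ref{lem:span} the group $\sG$ is bounded, so its closure is a compact group. Let $\Pi$ be the Haar average of $g^\top g$. Then $g^\top\Pi g=\Pi$ for all $g\in\sG$. Differentiating along $g=e^{sC_i}$ gives \eqref{skew}.

Finally, let $H$ be injective and suppose that some $C_i\ne0$. Choose a nonzero $\eta\in\im(C_i^\top H^\top)$. It belongs to $\im H^\top=\R^n$. By the first paragraph, this contradicts Theorem \ref{thm:criteria}(c).
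\end{proof}

\section{Concluding remarks}\label{sec:end}

Under the hypotheses of Theorem \ref{thm:generic} or Theorem \ref{thm:criteria}, the restriction on the diffusion in \cite{SX} cannot be removed by a better method. Adding Riccati equations, conditional moments or any other finite set of smooth statistics to the controller never produces an optimal control. The theorems do not assert that an optimal control exists, and they do not estimate the loss of a controller of given dimension.

The classification is not complete. Under (A3), we have not decided in general the case where $H$ is not injective and nonzero matrices $C_i$ satisfy \eqref{skew}. Nor have we treated a single cost with $\Theta(T)\ne0$ and $\im\Theta(T)^\top\cap\im H^\top=\{0\}$. Finally, all our arguments begin at the terminal time, so discounted and long-run average costs require a different idea.

\begin{thebibliography}{99}

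\bibitem{BH} D.~S. Bernstein and D.~C. Hyland, Optimal projection equations for reduced-order modelling, estimation, and control of linear systems with multiplicative white noise, {\it J. Optim. Theory Appl.}, 58 (1988), 387--409.

\bibitem{Bismut} J.-M. Bismut, Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions, {\it Z. Wahrsch. Verw. Gebiete}, 56 (1981), 469--505.

\bibitem{BC} R.~W. Brockett and J.~M.~C. Clark, The geometry of the conditional density equation, in {\it Analysis and Optimization of Stochastic Systems}, Academic Press, 1980, 299--309.

\bibitem{CMM} M. Chaleyat-Maurel and D. Michel, Des r\'esultats de non existence de filtre de dimension finie, {\it Stochastics}, 13 (1984), 83--102.

\bibitem{Cha} C.~D. Charalambous, Finite-dimensionality of information states in optimal control of stochastic systems: a Lie algebraic approach, {\it Kybernetika}, 34 (1998), 725--738.

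\bibitem{CE} C.~D. Charalambous and R.~J. Elliott, Classes of nonlinear partially observable stochastic optimal control problems with explicit optimal control laws, {\it SIAM J. Control Optim.}, 36 (1998), 542--578.

\bibitem{DPRZ} J. Ding, Y. Peres, G. Ranade, and A. Zhai, When multiplicative noise stymies control, {\it Ann. Appl. Probab.}, 29 (2019), 1963--1992.

\bibitem{GL} T.~T. Georgiou and A. Lindquist, The separation principle in stochastic control, redux, {\it IEEE Trans. Automat. Control}, 58 (2013), 2481--2494.

\bibitem{GGLS} B. Gravell, M. Gargiani, J. Lygeros, and T.~H. Summers, Policy iteration for multiplicative noise output feedback control, arXiv:2203.17165.

\bibitem{HMS} M. Hazewinkel, S.~I. Marcus, and H.~J. Sussmann, Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, {\it Systems Control Lett.}, 3 (1983), 331--340.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, {\it Statistics of Random Processes I}, 2nd ed., Springer, 2001.

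\bibitem{MN} S.~K. Mitter and N.~J. Newton, A variational approach to nonlinear estimation, {\it SIAM J. Control Optim.}, 42 (2003), 1813--1833.

\bibitem{OP} D. Ocone and E. Pardoux, A Lie algebraic criterion for non-existence of finite dimensionally computable filters, in {\it Stochastic Partial Differential Equations and Applications II}, Lecture Notes in Math. 1390, Springer, 1989.

\bibitem{Sattar} Y. Sattar, S. Choi, Y. Jedra, M. Fazel, and S. Dean, Sub-optimality of the separation principle for quadratic control from bilinear observations, arXiv:2504.11555.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, in {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. III, 1972, 333--359.

\bibitem{SWXX} J. Sun, J. Wen, J. Xiong, and W. Xu, Near optimal controls for partially observed stochastic linear quadratic problems, arXiv:2506.11778.

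\bibitem{SX} J. Sun and J. Xiong, Stochastic linear-quadratic optimal control with partial observation, arXiv:2202.13632.

\bibitem{Todorov} E. Todorov, Stochastic optimal control and estimation methods adapted to the noise characteristics of the sensorimotor system, {\it Neural Comput.}, 17 (2005), 1084--1108.

\bibitem{Wonham} W.~M. Wonham, On the separation theorem of stochastic control, {\it SIAM J. Control}, 6 (1968), 312--326.

\bibitem{YZ} J. Yong and X.~Y. Zhou, {\it Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}

\end{document}
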